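# Tight Rates for Bandit First-Price Autobidding with Affiliated Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

An autobidder buys advertising under a budget and a return-on-investment (ROI) target, often seeing only its wins and losses. For first-price auctions with budget $\beta T$, Anonymous (2027) obtains $\widetilde O(T^{2/3}/\beta)$ regret and $\widetilde O(T^{2/3})$ expected ROI violation when values and competing bids are independent. We replace independence by affiliation and remove the factor $1/\beta$. The competing bid may depend on an observed signal with which it is affiliated, and the joint law of signal and value is arbitrary. Without smoothness or a feasibility margin, our algorithm has $\widetilde O(T^{2/3})$ regret against the unrestricted hindsight optimum for every budget. Its ROI deficit is $\widetilde O(T^{2/3})$ at all times and on every sample path. This joint guarantee is tight up to logarithms for each budget. If affiliation is weakened to stochastic dominance, the optimal rate becomes $\widetilde\Theta(T^{3/4})$.

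## 1 Introduction

Advertisers commonly delegate bidding to an algorithm that maximizes value under a budget and an ROI target. In a first-price auction, the algorithm has to learn how its chance of winning depends on its bid. That chance varies across impressions, since an impression that attracts one advertiser usually attracts others.

Three papers are closest to ours. Aggarwal et al. (2025) formulate the problem with correlated bids and a Lipschitz benchmark. Their bandit results are an $\widetilde O(T^{3/4})$ upper bound and an $\Omega(T^{2/3})$ lower bound. Li et al. (2025) reach $\widetilde O(T^{3/4})$ against the unrestricted hindsight benchmark under independence. Anonymous (2027) improves this to $\widetilde O(T^{2/3})$, or $\widetilde O(T^{2/3}/\beta)$ with a budget. That algorithm keeps one win probability per bid, so it relies on independence. Its analysis also leaves the dependence on $\beta$ open.

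**Our results.** Theorem 2 gives regret and violation $\widetilde O(T^{2/3})$ whenever the competing bid depends on the bidder's information through an affiliated scalar signal. This covers independence, positive or negative affiliation with the value, and side information unrelated to the value.

| | Anonymous (2027) | Theorem 2 |
|---|---|---|
| Competing bid | independent | affiliated with a signal |
| Regret | $\widetilde O(T^{2/3}/\beta)$ | $\widetilde O(T^{2/3})$ for all $\beta$ |
| ROI deficit $\widetilde O(T^{2/3})$ | in expectation, at time $T$ | surely, at all times |

Theorem 3 gives a matching lower bound for each $\beta$. It also shows that stochastic dominance alone forces the exponent $3/4$, which we attain. Our logarithmic factors are larger than those of Anonymous (2027) and are not optimized.

**Technique overview.** We first maximize value minus a fixed price times payment. Under affiliation, the ratio of two bids' win probabilities is monotone in the signal, so one comparison serves many signals. We can afford only about $T^{1/3}$ comparisons, and each must use bids that are nearly optimal in the auction where it is made. To share comparisons, we route them through common pivots in a dyadic tree of bids. On a short bid interval, only a coarse description of the value matters. Each layer of the tree therefore needs about $T^{1/3}$ pivots, although contexts are two-dimensional.

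To add the constraints, we pace spending at a given rate using only $O(\log T)$ distinct prices. We then search from above for the spending rate at which ROI binds.

### 1.1 Related Work

**Learning in first-price auctions.** Under independence, observations transfer across values by cross-learning (Balseiro et al., 2019). Han et al. (2024) combine this with monotone optimal bids under censored feedback. Badanidiyuru et al. (2023) and Hu et al. (2026) let a context shift the competing bid linearly. We use the nonparametric notion of dependence of Milgrom & Weber (1982).

**Learning under order constraints.** Chatterjee & Sen (2021) use confidence bands in bandits with monotone rewards, and our block tests are a simple form of such bands. Precision levels come from Auer (2002), and sampling only unresolved questions from Cohn et al. (1994). Lemma 3 adapts the exchange argument of Topkis (1978). The routing is inspired by Monge matrix searching (Aggarwal et al., 1987) and sparse grids (Bungartz & Griebel, 2004).

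**Budgets and pacing.** Adjusting a dual price in response to spending is standard (Badanidiyuru et al., 2018; Balseiro & Gur, 2019). Here each new price restarts learning, so we must also limit the number of prices.

## 2 Preliminaries

The triples $(v_t,s_t,d_t)\in[0,1]^3$ of value, signal and highest competing bid are i.i.d. over $T$ rounds. The bidder sees the context $x_t=(v_t,s_t)$, bids $b_t\in[0,1]$, and observes only $X_t=\mathbf 1\{b_t\ge d_t\}$. It receives $R_t=v_tX_t$ and pays $P_t=b_tX_t$. The law of $x_t$ is arbitrary and unknown, and
$$\Pr(d_t\le b\mid x_t)=F(b\mid s_t)$$
for an unknown family of CDFs indexed by $s\in[0,1]$.

**Dependence.** We call the signal *affiliated* if
$$F(b\mid s)F(b'\mid s')\ge F(b'\mid s)F(b\mid s')\qquad\text{for }s\le s',\ b\le b'.\tag{1}$$
Milgrom–Weber affiliation is the same inequality for the joint density of $(s,d)$. It implies (1) by integration over $d\le b<d'\le b'$. A family defined only for almost every signal extends to $[0,1]$ by weak limits.

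A constant signal gives the independent model. The choices $s=v$ and $s=1-v$ give positive and negative affiliation with the value. Taking $b'=1$ in (1) shows that $F(b\mid s)$ is nonincreasing in $s$. We call a signal with this weaker property *stochastically ordered*.

**Constraints and offline benchmark.** The ROI target is normalized to one. The budget is $B=\beta T$ with $\beta\in(0,1]$, and $\beta=1$ is the ROI-only problem. Given $F$ and all contexts, the benchmark chooses an arbitrary bid distribution for each round. Let $\mathcal R$ and $\mathcal P$ be its expected total value and payment, conditional on the contexts. Then $\mathrm{OPT}_B$ is the supremum of $\mathcal R$ subject to $\mathcal P\le\min\{\mathcal R,B\}$.

**Regret and constraint violation.** As in Anonymous (2027),
$$\mathrm{Reg}_T=\mathbb E\Big[\mathrm{OPT}_B-\sum_tR_t\Big],\qquad \mathrm{Viol}_T=\mathbb E\Big[\Big(\sum_t(P_t-R_t)\Big)_+\Big].$$
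Write $L=\log_2T$. All hidden constants are absolute. In the upper bounds we assume that $T$ exceeds an absolute constant, since otherwise bidding zero suffices.

## 3 Learning at a fixed price

For a price $\theta\ge0$, define
$$\varphi_\theta(x)=\sup_{b\in[0,1]}(v-\theta b)F(b\mid s),\qquad \phi(\theta)=\mathbb E\,\varphi_\theta(x).$$
The loss in round $t$ is $\gamma_t=\phi(\theta)-\mathbb E[R_t-\theta P_t\mid\mathcal F_{t-1}]\ge0$, where $\mathcal F_{t-1}$ is the history before $x_t$ arrives. A learner has *error* $\Gamma$ if, for every $\theta>0$, it always bids at most $1/\theta$ and satisfies $\sum_{t\le T}\gamma_t\le\Gamma$ with probability at least $1-T^{-4}$.

### 3.1 The bidding algorithm

Let $K\in[T^{1/3},2T^{1/3})$ be a power of two. Arm $a\in\{1,\dots,K\}$ is the bid $b_a=\min\{1,a/(K\theta)\}$. Put
$$y_a=\theta b_a,\qquad u(x,a)=(v-y_a)F(b_a\mid s),\qquad u^*(x)=\max_au(x,a).$$
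Rounding up a bid with $\theta b\le v$ shows that $\varphi_\theta\le u^*+1/K$.

**Tests.** A *test* $j$ has a randomized probe that submits one bid. With probability $\alpha_j(s)$, the probe returns a binary label with mean $p_j(s)$. The function $p_j$ is monotone in a known direction on $\{\alpha_j>0\}$. The test has thresholds $0\le\tau_j<\tau_j'\le1$ and block size
$$m_j=\big\lceil C_0L\,\tau'_j/(\tau'_j-\tau_j)^2\big\rceil,$$
where $C_0$ is a large constant. It is *settled* at $s$ by either of two certificates: *high*, asserting $p_j(s)>\tau_j$, or *low*, asserting $p_j(s)<\tau_j'$.

Every context in $[0,1]^2$ is either *retired*, with a fixed bid, or has a *level* and a nonempty list of pending tests.

**Algorithm 1: Staged testing.** All contexts start at level 0. Stage $i=0,1,\dots$ lasts $n_i=\lceil q^i\rceil$ rounds, where $q=2^{1/(8L)}$.

1. During the stage, a retired context uses its bid. Any other context probes a uniformly random pending test.
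2. After the stage, sort each test's new labels by signal, breaking ties by time. Form consecutive blocks of $m_j$ labels and ignore the remainder.
3. Suppose $p_j$ is nondecreasing, and reverse the signal order otherwise. A block with average at least $(\tau_j+\tau'_j)/2$ certifies high at and above its largest signal. Any other block certifies low at and below its smallest signal.
4. Each context records its certificates and removes its settled tests. If its list is empty, it advances as described below.

**Level 0.** Let $\eta_0=1/(8L)$. There is a test for each arm $a$ and each $\tau\in\{e^{-\eta_0},e^{-2\eta_0},\dots\}$ with $\tau\ge1/K$. Its thresholds are $\tau$ and $e^{\eta_0}\tau$, and its label is the win bit at $b_a$.

When all are settled, let $\underline F_a$ be the largest $\tau$ certified high, or zero if there is none. Put $\hat u_a=(v-y_a)_+\underline F_a$ and $\hat u=\max_a\hat u_a$. If $\hat u\le2/K$, retire with bid zero. Otherwise enter level 1 with active set $A(x)=\{a:\hat u_a\ge e^{-2\eta_0}\hat u\}$.

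**Pivots at level $k\ge1$.** Set
$$\epsilon=2^{-k}/L,\qquad \eta=\epsilon/(8L),\qquad D=1/(K\epsilon).$$
If an entering context has only one active arm, or has an active arm with $v-y_a\le2D$, it retires with that arm. The other contexts that enter level $k$ after the same stage form a *cohort*.

Let $\psi$ be the concave function that equals $\ln$ on $[D,\infty)$ and continues with slope $1/D$ below $D$. For a dyadic interval $Q$ of arms, the *$Q$-class* of a context is
$$\chi_Q(v)=\Big\lfloor\frac{\psi(v-y_{\min Q})-\psi(v-y_{\max Q})}{\epsilon}\Big\rfloor\in\{0,\dots,|Q|-1\}.\tag{2}$$
Pool the active sets of all cohort members in one $Q$-class. In each half of $Q$, the pooled arm closest to the middle of $Q$ is a *pivot* of that class.

**Routes.** Fix $x$. All pivots below are those of its own classes. Let $Q_0$ be the smallest dyadic interval containing $A(x)$, and let $c_0$ be its left pivot. The route to $a\in A(x)$ starts at $c_0$. While $c_{r-1}\ne a$, let $Q_r$ be the smallest dyadic interval containing $c_{r-1}$ and $a$. Move to the pivot $c_r$ in the half of $Q_r$ that contains $a$. Each step $(c_{r-1},c_r)$ is a *link*.

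**Tests at level $k$.** For a link $(c,c')$, write
$$\ln\frac{u(x,c')}{u(x,c)}=\ell(s)-\lambda(v),\qquad \ell(s)=\ln\frac{F(b_{c'}\mid s)}{F(b_c\mid s)},\quad\lambda(v)=\ln\frac{v-y_c}{v-y_{c'}}.$$
For each link on its routes, $x$ receives the tests $(k,c,c',i)$ for all integers $i$ such that $[i\eta,(i+1)\eta]$ meets $[\lambda(v)-L\epsilon,\lambda(v)+L\epsilon]$.

The probe plays $c$ or $c'$ by a fair coin. A win at $c$ returns label 0 with probability $\min\{1,e^{i\eta}\}$. A win at $c'$ returns label 1 with probability $\min\{1,e^{-i\eta}\}$. The label has odds $e^{\ell(s)-i\eta}$, which are monotone by (1). The thresholds are $1/2$ and $1/(1+e^{-\eta})$. Thus high means $\ell(s)>i\eta$ and low means $\ell(s)<(i+1)\eta$.

When all tests are settled, estimate $\ell(s)$ by $(i+1)\eta$ for the largest high index $i$. If none is high, use $i\eta$ for the smallest index. Summing along routes gives an estimate of $\ln(u(x,a)/u(x,c_0))$ for each active arm. Keep the arms within $\epsilon/4$ of the best estimate and enter level $k+1$.

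The state has a finite description. Its breakpoints in $s$ are observed signals, and its breakpoints in $v$ come from polynomially many comparisons of the forms above.

### 3.2 Regret analysis

**Theorem 1.** *For an affiliated signal, Algorithm 1 has error $O(T^{2/3}L^8)$. For a stochastically ordered signal, a variant has error $\widetilde O(T^{3/4})$.*

A pivot is nearly optimal for some member of its class, and it lies between two nearly optimal arms of $x$. Affiliation then makes it nearly optimal for $x$, so probes are cheap. By (2), an interval $Q$ has at most $|Q|$ classes, so each level needs only $\widetilde O(K)$ tests. Appendix A gives the proof.

## 4 Adding ROI and budget constraints

**Theorem 2.** *Let the signal be affiliated and let $\beta\in(0,1]$. Algorithm 3 satisfies*
$$\mathrm{Reg}_T=O(T^{2/3}\log^{11}T).$$
*On every sample path and for every $n\le T$,*
$$\sum_{t\le n}P_t\le\beta n,\qquad\sum_{t\le n}(P_t-R_t)\le O(T^{2/3}\log^{11}T).$$
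*The constants do not depend on $\beta$ or on the distribution. For a stochastically ordered signal, the variant in Theorem 1 gives the same guarantees with $\widetilde O(T^{3/4})$ in both bounds.*

### 4.1 Pacing and the spending rate

Fix a learner with error $\Gamma\ge T^{2/3}$ and let $\Delta=T^{2/3}$. The pacer's ideal price is inversely proportional to a running balance. It rounds this price up to a grid, which it refines only where rounding has been costly.

**Algorithm 2: Pacing at rate $\rho\in(0,1]$.** Set $S_1=\rho\Delta$. The initial cells are $(2^{-j-1}/\rho,\,2^{-j}/\rho]$ for $0\le j\le\lceil L\rceil$. Each cell has a counter, initially zero, and its own learner, priced at its right endpoint. In round $t$:

1. Find the cell containing $z_t=\Delta/S_t$, and let $\theta_t$ be its price. Its learner plays the round.
2. Set $g_t=\rho-P_t$ and $S_{t+1}=S_t+g_t$.
3. Add $(\theta_t-z_t)g_t$ to the cell's counter. If the counter reaches $7\Gamma$, replace the cell by its two halves, with new learners and zero counters.

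Define the concave, nondecreasing function
$$f(\rho)=\inf_{\theta\ge0}\{\phi(\theta)+\theta\rho\},\qquad\rho\ge0.$$

**Proposition 1.** *Algorithm 2 always satisfies $\sum_{t\le n}P_t\le\rho n$ for all $n\le T$. Let $\Gamma_1=CL\Gamma$ for a large absolute constant $C$. With probability at least $1-T^{-2}$,*
$$\Big|\sum_{t\le n}R_t-nf(\rho)\Big|\le\Gamma_1\qquad\text{for all }n\le T.$$

A *phase* at rate $\rho$ runs a new copy of Algorithm 2 until its length $n$ and its collected value satisfy $\rho n-\sum R_t\ge\Lambda:=40\Gamma_1$. The length of a completed phase estimates $\rho-f(\rho)$ to a small relative error. Convexity then lets us lower the rate without passing the optimal one.

**Algorithm 3: Rate search.** Run a phase at $\rho_0=\beta$, call its length $n_0$, and set $\delta=1/T$. Repeat until the horizon ends:

1. If $\rho_0-\delta\le0$, bid zero from now on. Otherwise run a phase at rate $\rho_0-\delta$ and call its length $n$.
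2. If $n\ge3n_0/2$, set $(\rho_0,n_0,\delta)\leftarrow(\rho_0-\delta,n,1/T)$. Otherwise double $\delta$.

Appendix B proves Proposition 1 and Theorem 2.

### 4.2 Lower bounds

**Theorem 3.** *Fix $T\ge1$, $\beta\in(0,1]$ and an algorithm that respects the budget. In each case below, some instance with $s=v$ has $\mathrm{Reg}_T+\mathrm{Viol}_T\ge T^{\kappa}/3360$:*

1. *$\kappa=2/3$, with a constant value;*
2. *$\kappa=3/4$, with a stochastically ordered signal;*
3. *$\kappa=1$, with unrestricted dependence.*

Both rates in Theorem 2 are therefore optimal up to logarithms. The construction hides a bump in a flat utility curve, following Kleinberg & Leighton (2003), Aggarwal et al. (2025) and Anonymous (2027). Stochastic ordering leaves room for a separate bump at each of about $T^{1/4}$ values. Appendix C gives the proof.

## A Proof of the fixed-price bound

We write $\mathbb E_x$ for expectation over a fresh context with the state held fixed, and $N(x)$ for the number of tests pending at $x$. There are $O(L^2)$ stages. There are at most $L$ occupied levels, since every entering context retires once $2D\ge1$. By the deterministic counts in A.3–A.5, at most $T^2$ tests are in use.

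### A.1 Progress of staged testing

A context is *stalled* in a stage if more than half of its pending tests remain unsettled afterwards.

**Lemma 1.** *With probability at least $1-T^{-4}$, all certificates are correct and every complete stage has the following property. Let $n$ be its length and $\mathcal J_k$ its set of level-$k$ tests. If every test pending at a level-$k$ context $x$ has $\alpha_j(s)\ge\alpha(x)\ge0$, then*
$$\mathbb E_x\big[\alpha(x)\mathbf 1\{x\text{ is at level }k\text{ and stalled}\}\big]\le\frac{16}{n}\sum_{j\in\mathcal J_k}m_j.\tag{3}$$

*Proof.* Condition on the past, so that the rounds of the stage are i.i.d. Fix a test, with $p_j$ nondecreasing, say. Given which rounds return its labels and their signals, the labels are independent and the blocks are fixed.

A wrong high certificate requires a block whose means are all at most $\tau_j$ but whose average is at least $(\tau_j+\tau_j')/2$. A wrong low certificate requires means at least $\tau'_j$ and an average below this midpoint. By Chernoff bounds, each event has probability at most $\exp(-\Omega(m_j(\tau_j'-\tau_j)^2/\tau_j'))\le T^{-10}$.

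The unsettled signals form an interval $U_j$. It lies strictly below the maximum of the first high block and strictly above the minimum of the preceding block, if any. If no block is high, it lies strictly above the minimum of the last block, if any. In all cases it contains at most $2m_j$ labeled signals.

A round returns a label for $j$ with signal in a set $U$ with probability
$$\nu_j(U)=\mathbb E_x\big[\mathbf 1\{s\in U,\ j\text{ pending at }x\}\,\alpha_j(s)/N(x)\big].$$
Represent each round by a uniform point of $[0,1]$. The round is labeled when this point is below the total mass of $\nu_j$, and its signal is then the corresponding quantile of $\nu_j$. An interval $U$ pulls back to an interval of length $\nu_j(U)$.

Cut $[0,1]$ into pieces of length $4m_j/n$. Each full piece contains more than $2m_j$ points, except with probability $e^{-m_j/2}\le T^{-10}$. An interval longer than $8m_j/n$ contains a full piece. Hence $\nu_j(U_j)\le8m_j/n$.

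The left side of (3) is at most $2\sum_{j\in\mathcal J_k}\nu_j(U_j)$. A union bound over stages, tests, blocks and pieces completes the proof. ∎

Give each context a weight $W(x)\in[0,1]$. Suppose that it is constant within a level, falls by at least half when the context advances, and is zero after retirement. Let $W_i$ be the weight during stage $i$ and let $I$ be the last stage. For $i<I$, put $Z_i=\mathbb E_x[W_i\mathbf 1\{x\text{ stalled in stage }i\}]$.

**Lemma 2.** $\displaystyle\sum_{i\le I}n_i\,\mathbb E_xW_i=O(L)\Big(1+\sum_{i<I}n_iZ_i\Big)$.

*Proof.* Let $\Phi_i=\mathbb E_x[W_iN_i^{1/(4L)}]$, where $N_i$ is the list size in stage $i$. Before retirement, $1\le N_i^{1/(4L)}\le\sqrt2$.

A context that is not stalled either advances or at least halves its list. Its contribution is multiplied by at most $1/\sqrt2\le q^{-2}$ in the first case, and by at most $q^{-2}$ in the second. The contribution of a stalled context does not increase. Thus
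$$\Phi_{i+1}\le q^{-2}\Phi_i+\sqrt2Z_i.$$
Multiplying by $q^{i+1}$ and summing gives $(1-q^{-1})\sum_{i\le I}q^i\Phi_i\le\sqrt2+2\sum_{i<I}q^iZ_i$. Finally, $q^i\le n_i\le2q^i$ and $1-q^{-1}=\Omega(1/L)$. ∎

### A.2 Routes use nearly optimal arms

By concavity, $y\mapsto\psi(v-y)-\psi(v'-y)$ is monotone. Its variation over $Q$ is therefore attained at the endpoints. So if $\chi_Q(v)=\chi_Q(v')$ and $a,c\in Q$, then
$$\big|[\psi(v-y_c)-\psi(v-y_a)]-[\psi(v'-y_c)-\psi(v'-y_a)]\big|<\epsilon.\tag{4}$$

Work on the event of Lemma 1. We show by induction that a context entering level $k\ge1$ satisfies
$$u^*(x)>0,\qquad \arg\max_au(x,a)\subseteq A(x),\qquad u(x,a)\ge e^{-\epsilon}u^*(x)\ \text{ for all }a\in A(x).\tag{5}$$

At the end of level 0, $\underline F_a\le F(b_a\mid s)\le\max\{e^{2\eta_0}\underline F_a,2/K\}$. Hence
$$\hat u_a\le u(x,a)_+\le\max\{e^{2\eta_0}\hat u_a,2/K\}.$$
If $\hat u\le2/K$, then $u^*\le4/K$. Otherwise $\hat u\le u^*\le e^{2\eta_0}\hat u$, every best arm is kept, and every kept arm has utility at least $e^{-4\eta_0}u^*$. This is (5) for $k=1$.

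**Lemma 3.** *Let $x,x'$ be members of one cohort and one $Q$-class, both satisfying (5). Let $a^-\le c\le a^+$ be arms of $Q$ with $c\in A(x')$ and $v-y_{a^+}>2D$. Then*
$$u(x,c)\ge e^{-2\epsilon}\min\{u(x,a^-),u(x,a^+)\}.$$

*Proof.* We first show that $v'-y_{a^+}\ge D$. Suppose not. Since $v'-y_c>2D$, the difference $\xi=y_{a^+}-y_c$ exceeds $D$. With $a=a^+$, the first bracket in (4) is at most $\ln(1+\xi/(2D))$. By concavity, the second is at least $\ln(1+\xi/D)$. They differ by at least $\ln(4/3)>\epsilon$, a contradiction.

Thus $\psi=\ln$ at all relevant arguments. For either $a\in\{a^-,a^+\}$, (4) gives
$$(v-y_c)(v'-y_a)\ge e^{-\epsilon}(v-y_a)(v'-y_c).$$
Choose $a=a^+$ if $s\le s'$, and $a=a^-$ otherwise. Then (1) gives
$$F(b_c\mid s)F(b_a\mid s')\ge F(b_a\mid s)F(b_c\mid s').$$
Multiplying the two inequalities and applying (5) to $x'$,
$$u(x,c)\,u(x',a)\ge e^{-\epsilon}u(x,a)\,u(x',c)\ge e^{-2\epsilon}u(x,a)\,u^*(x').$$
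The claim follows from $u(x,c)\ge0$ and $u(x',a)\le u^*(x')$. ∎

Every pivot on a route exists, because the relevant half contains an arm of $A(x)$. The pivot $c_0$ lies between $\min A(x)$ and $\max A(x)$, and $c_r$ lies between $c_{r-1}$ and the target $a$. In particular, every route arm $c$ has $v-y_c>2D$. Also $Q_1\subseteq Q_0$ and $Q_{r+1}\subsetneq Q_r$ for $r\ge1$, so a route has at most $\log_2K$ links.

Apply Lemma 3 once for each pivot. Since $2\log_2K+3\le L$, every route arm satisfies
$$u(x,c)\ge e^{-L\epsilon}u^*(x)\ge u^*(x)/2.\tag{6}$$

It follows that $|\ell(s)-\lambda(v)|\le L\epsilon$ on every link, so the tested range contains $\ell(s)$. The estimate of $\ell(s)$ is then accurate to $\eta$, and each route sum is accurate to $L\eta=\epsilon/8$. All best arms survive, and every survivor has utility at least $e^{-\epsilon/2}u^*$. This proves (5) at level $k+1$.

### A.3 Counting the tests

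Fix a cohort. A link $(c_{r-1},c_r)$ is determined by three choices.

- **The interval $Q_{r-1}$, its class, and one of its halves.** These determine $c_{r-1}$. By (2), there are at most $2\sum_Q|Q|=O(KL)$ choices.
- **The interval $Q_r\subseteq Q_{r-1}$.** It contains $c_{r-1}$, so there are at most $L$ choices.
- **The $Q_r$-class.** By (4), one $Q_{r-1}$-class meets at most two $Q_r$-classes. Then $c_r$ is the pivot in the half opposite to $c_{r-1}$.

Given these choices, $\lambda(v)$ varies by at most $\epsilon$, again by (4). So only $O(L\epsilon/\eta)=O(L^2)$ indices $i$ occur, and the cohort uses $O(KL^4)$ tests. A level has $O(L^2)$ cohorts, and each block size is $O(L/\eta^2)=O(4^kL^5)$. Therefore
$$|\mathcal J_k|=O(KL^6),\qquad\sum_{j\in\mathcal J_k}m_j=O(4^kKL^{11}).\tag{7}$$

### A.4 Total loss

Take $W=1$ at level 0 and $W=2^{-k}u^*(x)$ at level $k\ge1$. Relative to $u^*$, a probe loses at most $2W$. At positive levels this follows from (6).

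A context retired at level 0 loses at most $4/K$. One retired with a single active arm loses nothing. One retired with $v-y_a\le2D$ loses at most $(e^\epsilon-1)2D\le4/K$. Including discretization, a round of stage $i$ has
$$\gamma_t\le2\,\mathbb E_xW_i+5/K.$$

Level 0 has $O(KL^2)$ tests, with $\alpha_j=1$ and $m_j=O(L^3/\tau_j)$. Their block sizes sum to $O(K^2L^4)$.

At positive levels, one of the two arms of a probe returns a label whenever it wins. Since $F(b_c\mid s)\ge u(x,c)$, (6) gives $\alpha_j(s)\ge u^*(x)/4$. By (3) and (7),
$$Z_i=O\Big(\frac{K^2L^4}{n_i}+\sum_{k\ge1}2^{-k}\min\Big\{1,\frac{4^kKL^{11}}{n_i}\Big\}\Big)=O\Big(\frac{K^2L^4}{n_i}+\sqrt{\frac{KL^{11}}{n_i}}\Big).$$
We have $I=O(L^2)$ and $\sum_{i<I}n_i\le T$. Lemma 2 and Cauchy–Schwarz now give
$$\sum_t\gamma_t=O\big(K^2L^7+L^{7.5}\sqrt{KT}+T/K\big)=O(T^{2/3}L^8).$$

### A.5 Stochastically ordered signals

Take $K=\lceil T^{1/4}\rceil$ and run Algorithm 1 with the following levels. All arms are initially active. At level $k\ge0$, test $F(b_a\mid s)$ for each active arm, using the win bit. The threshold pairs are the consecutive multiples of $2^{-k-2}$ in $[0,1]$.

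The certificates estimate each utility to within $2^{-k-2}$. Keep the arms within $2^{-k-1}$ of the best estimate. By induction, the best arms stay active, and every arm active at level $k$ loses at most $2^{1-k}$. Retire with any active arm once $2^{-k}\le1/K$.

Level $k$ has $O(2^kK)$ tests, whose block sizes sum to $O(8^kKL)$. With $W=2^{-k}$ and $\alpha=1$, (3) gives
$$Z_i=O\Big(\sum_k2^{-k}\min\{1,8^kKL/n_i\}\Big)=O\big((KL/n_i)^{1/3}\big).$$
By Lemma 2, the error is $\widetilde O(K^{1/3}T^{2/3}+T/K)=\widetilde O(T^{3/4})$. This completes the proof of Theorem 1. ∎

## B Proofs for the constrained problem

### B.1 The pacer

*Proof of Proposition 1.* Bars denote expectations given $\mathcal F_{t-1}$.

**Spending.** Suppose $S_t\ge\rho\Delta$. Since also $S_t\le\rho(\Delta+T)$, the point $z_t$ lies in a cell, and $P_t\le1/\theta_t\le S_t/\Delta$. Hence $S_{t+1}\ge(1-1/\Delta)S_t+\rho\ge\rho\Delta$. By induction $S_{n+1}\ge S_1$, which is the spending bound. Moreover,
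$$z_t\le\theta_t\le\min\{2z_t,1/\rho\},\qquad\theta_t|g_t|\le1.$$

**A pathwise inequality.** Let $\omega$ be 1-Lipschitz with $\omega(z)\le z$. For $y$ between $S_t$ and $S_{t+1}$, we have $|y-S_t|\le S_t/\Delta$, and so $|\Delta/y-z_t|\le2z_t/\Delta$. Thus $\omega(z_t)g_t\le\int_{S_t}^{S_{t+1}}\omega(\Delta/y)\,dy+2/\Delta$. Summing and using $S_{n+1}\ge S_1$,
$$\sum_{t\le n}\omega(z_t)g_t\le\Delta\ln\frac{S_{n+1}}{S_1}+\frac{2T}{\Delta}=O(L\Gamma).\tag{8}$$

**Duality.** The function $\phi$ is continuous with values in $[0,1]$. So the infimum defining $f(\rho)$ is attained at some $\theta^*\le1/\rho$. With $\gamma_t$ the loss of the learner in use,
$$\bar R_t+\theta_t\bar g_t\ge f(\rho)-\gamma_t,\qquad\bar R_t+\theta^*\bar g_t\le f(\rho).\tag{9}$$
Subtracting gives
$$(\theta_t-\theta^*)\bar g_t\ge-\gamma_t.\tag{10}$$
The cell is chosen before the context arrives, so each learner faces i.i.d. auctions. At most $T$ learners play. With probability at least $1-T^{-3}$, each has total loss at most $\Gamma$.

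**Only $O(L)$ cells are created.** The counter of a cell $(\theta-w,\theta]$ changes by at most $w/\theta\le1/2$ per round. It never exceeds $7\Gamma+1$, and the cell can split only if $w/\theta\ge1/T$. So there are $O(TL)$ possible cells, with $O(L)$ distinct widths.

Call a cell *near* if $|\theta-\theta^*|<2w$, and *far* otherwise. Endpoints are multiples of the width, so there are $O(L)$ near cells.

Let $\omega(z)=\max\{z-\theta^*,-z\}$. For $\sigma\in\{-1,0,1\}$ and a round played in the cell, put $\mu_t=\omega(z_t)+\sigma(\theta-z_t)$. Then $|\mu_tg_t|\le\theta|g_t|\le1$. In each of the following cases, $\mu_t$ lies between $0$ and $2(\theta-\theta^*)$.

- If $\sigma=1$, then $\mu_t=\max\{\theta-\theta^*,\theta-2z_t\}$, and $\theta-2z_t\le0$.
- If $\sigma\le0$ and $\theta\ge\theta^*+2w$, then $w\le\omega(z_t)\le\theta-\theta^*$.
- If $\sigma\le0$ and $\theta\le\theta^*-2w$, then $\theta-\theta^*-2w\le\mu_t\le0$.

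In these cases, (10) gives $\mu_t\bar g_t\ge-2\gamma_t$. Apply Azuma's inequality simultaneously to all possible cells and all $\sigma$. With probability at least $1-T^{-4}$, all deviations are $O(\sqrt{TL})\le\Gamma$. In each listed case, the sum of $\mu_tg_t$ over the rounds of the cell is then at least $-3\Gamma$.

Use $\sigma=1$ for near cells, $\sigma=-1$ for far cells that split, and $\sigma=0$ for the remaining cells. Let $M$ be the number of cells created and $M'$ the number of far cells that split, so that $M\le2M'+O(L)$. Summing over cells,
$$\sum_{t\le T}\omega(z_t)g_t\ge7\Gamma M'-3\Gamma M-O(L\Gamma)\ge\Gamma M'-O(L\Gamma).$$
By (8), $M'=O(L)$, and hence $M=O(L)$.

**Value from below.** At any time, the counters sum to at most $M(7\Gamma+1)$. Together with (8) for $\omega(z)=z$, this gives $\sum_{t\le n}\theta_tg_t\le O(L\Gamma)$. The variables $R_t+\theta_tg_t$ lie in $[-1,2]$. The first part of (9) and Azuma's inequality yield
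$$\sum_{t\le n}R_t\ge nf(\rho)-M\Gamma-O(L\Gamma)=nf(\rho)-O(L\Gamma).$$

**Value from above.** Let $Y_t=\theta^*P_t$. Then $0\le Y_t\le S_t/(\rho\Delta)\le2T^{1/3}$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the process
$$\exp\Big(T^{-2/3}\sum_{t\le n}\big[(1-T^{-1/3})\bar Y_t-Y_t\big]\Big)$$
is a supermartingale. By Ville's inequality, it stays below $T^4$ with probability at least $1-T^{-4}$. Since $\sum_{t\le n}Y_t\le\theta^*\rho n\le T$, we obtain
$$\sum_{t\le n}\bar Y_t\le\theta^*\rho n+O(LT^{2/3}).$$
The second part of (9) and Azuma's inequality now give $\sum_{t\le n}R_t\le nf(\rho)+O(L\Gamma)$.

The last two uses of Azuma's inequality hold for all $n$, each with failure probability at most $T^{-4}$. The total failure probability is below $T^{-2}$. ∎

### B.2 The rate search

*Proof of Theorem 2.*

**Constraints.** The length $n_0$ grows by a factor of at least $3/2$ at each update. Between updates, $\delta$ doubles $O(L)$ times. Every sample path therefore has at most $J=O(L^2)$ phases.

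All rates are at most $\beta$, so Proposition 1 gives the budget bound. After $n$ rounds of a phase, its deficit is at most $\rho n-\sum R_t<\Lambda+1$. The total deficit never exceeds $J(\Lambda+1)=O(L^3\Gamma)$.

**The benchmark.** For every feasible hindsight strategy and every $\theta\ge0$,
$$\mathcal R-\theta\min\{\mathcal R,B\}\le\mathcal R-\theta\mathcal P\le\sum_t\varphi_\theta(x_t).$$
By continuity, the outer inequality holds with $\mathrm{OPT}_B$ in place of $\mathcal R$. Let $r^*=\mathbb E[\mathrm{OPT}_B]/T$ and $\rho^*=\min\{r^*,\beta\}$. Taking expectations and using Jensen's inequality gives $r^*\le\phi(\theta)+\theta\rho^*$. Hence
$$\rho^*\le r^*\le f(\rho^*).\tag{11}$$
In particular, the convex function $h(\rho)=\rho-f(\rho)$ has $h(\rho^*)\le0$.

**No rate falls below $\rho^*$.** Each phase is a prefix of a run of Algorithm 2 on fresh auctions. With probability at least $1-1/T$, Proposition 1 holds in every phase. A completed phase with rate $\rho$ and length $n$ then satisfies
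$$0.95\Lambda\le n\,h(\rho)\le1.05\Lambda.\tag{12}$$

Initially $\rho_0=\beta\ge\rho^*$. Whenever $\rho_0\ge\rho^*$, monotonicity of $f$ and (12) give
$$\rho_0-\rho^*\ge h(\rho_0)-h(\rho^*)>1/T.$$
So the trial with $\delta=1/T$ has rate above $\rho^*$.

Now suppose that a trial rate $\rho_0-\delta>\rho^*$ ends with $n<3n_0/2$. By (12) and convexity,
$$\tfrac12h(\rho_0)<h(\rho_0-\delta)\le\Big(1-\frac{\delta}{\rho_0-\rho^*}\Big)h(\rho_0).$$
Thus $\rho_0-2\delta>\rho^*$. By induction, all rates are at least $\rho^*$, and the zero-bid branch is never reached.

Summing Proposition 1 over the phases and using (11),
$$\sum_tR_t\ge Tf(\rho^*)-J\Gamma_1\ge\mathbb E[\mathrm{OPT}_B]-O(L^3\Gamma).$$
The failure event adds at most one to the expected regret. Substituting the errors from Theorem 1 finishes the proof. ∎

## C Proof of the lower bounds

*Proof of Theorem 3.* Let $K\ge20$ and $M$ be integers with $MK^3\ge100T$. Set
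$$\epsilon=\frac1{16K},\qquad\rho=\min\{\beta,1/8\},\qquad\theta=\frac1{16\rho}\ge\frac12.$$
The value is uniform on $M$ distinct points of $[7/16,1/2]$. For $y\ge0$, define
$$G_v(y)=\frac1{\max\{1,16(v-y)\}}.$$
Then $(v-y)G_v(y)\le1/16$, with equality for $y\le5/16$. On $[1/4,5/16]$, the function $G_v$ is 4-Lipschitz and takes values in $[1/4,1/2]$.

Let $y_j=1/4+j\epsilon$ and $I_j=[y_j,y_{j+1})$ for $0\le j<K$. Let $G_v^j$ equal $G_v(y_{j+1})$ on $I_j$ and $G_v$ elsewhere. Draw $j(v)$ uniformly and independently for each value, and set $F(b\mid v)=G_v^{j(v)}(\theta b)$. This is a CDF on $[0,1]$, because $\theta\ge v$.

**The benchmark.** At value $v$, write $j=j(v)$ and $q_v=G_v(y_{j+1})$. Bid $y_j/\theta$ with probability $1/(16y_jq_v)\le1$, and bid zero otherwise. The expected payment is exactly $\rho$. The expected value is
$$\frac18+\frac{\epsilon}{16y_j}\ge\frac18+\frac\epsilon5.$$
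This strategy is feasible for every value sequence.

**The algorithm.** Let $r$ and $p$ be its expected value and payment per round. Let $\zeta$ be the expected fraction of rounds with $\theta b_t\in I_{j(v_t)}$. The bump raises utility by at most $\epsilon/2$, so
$$r-\theta p\le1/16+\epsilon\zeta/2.$$
If $\beta\le1/8$, the budget gives $\theta p\le1/16$. Otherwise $\theta=1/2$ and $p\le r+\mathrm{Viol}_T/T$. In both cases $r\le1/8+\epsilon\zeta+\mathrm{Viol}_T/T$. Therefore
$$\mathrm{Reg}_T+\mathrm{Viol}_T\ge\epsilon T(1/5-\zeta).\tag{13}$$

**Information.** Fix a value $v$ and the bumps of all other values. Let $\mathbb P_j$ be the law of the transcript when $j(v)=j$, and let $\mathbb P_\circ$ be its law when $v$ has no bump. Let $N_j$ count the rounds with $v_t=v$ and $\theta b_t\in I_j$. Then $\sum_j\mathbb E_\circ N_j\le T/M$.

Only these rounds distinguish $\mathbb P_j$ from $\mathbb P_\circ$. Each contributes at most $(4\epsilon)^2/(3/16)=1/(3K^2)$ to the KL divergence. The chain rule, Pinsker's inequality and Jensen's inequality give
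$$\frac1K\sum_j\mathrm{TV}(\mathbb P_\circ,\mathbb P_j)\le\sqrt{\frac{T}{6MK^3}}\le\frac1{20}.$$

In round $t$, the probability of choosing $\theta b_t\in I_j$ upon seeing $v$ is a $[0,1]$-valued function of the history. Its expectation, averaged over $j$, is at most $1/K$ under $\mathbb P_\circ$. Under the laws $\mathbb P_j$, this average is at most $1/K+1/20\le1/10$. Averaging over rounds, values and bumps shows that some instance has $\zeta\le1/10$. By (13), that instance has
$$\mathrm{Reg}_T+\mathrm{Viol}_T\ge\frac{T}{160K}.$$

**The three cases.** For case 1, take $M=1$ and $K=\lceil20T^{1/3}\rceil$. For case 3, take $M=T$ and $K=20$.

For case 2, take $M=K=\lceil20T^{1/4}\rceil$ and the values $1/2-i\epsilon$ for $0\le i<K$. For every $j$,
$$G_v(y)\le G_v^j(y)\le G_v(y+\epsilon)=G_{v-\epsilon}(y).$$
Hence $F(b\mid v)$ is nonincreasing in $v$ for every choice of bumps. Its piecewise constant extension to all signals is stochastically ordered. ∎
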